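# Exact predictive control barrier functions: Maximal domains and sharp recovery times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictive safety filter protects a learning-based controller only while its optimization problem is feasible. The predictive control barrier function of Wabersich and Zeilinger restores feasibility, but it requires a terminal barrier function, stabilizes a tightened subset of the feasible set, and has a domain limited by the horizon. This paper replaces the tightening by an inflation of the slack with the length of the plan. For continuous nominal dynamics, compact constraints and a control invariant terminal set, the resulting value function can be made a control barrier function for the exact feasible set if and only if that set is locally asymptotically controllable. It then covers every state from which some controller can recover. Suppose further that the terminal set is interior to the feasible set and that the data, including the performance controller, are semialgebraic or analytic. With state dimension $n$ and filter horizon $N\ge2$, a suitable design then recovers within $L+n(N-2)$ steps whenever the terminal set can be reached in $L\ge N$ steps under a prescribed violation bound. No Lyapunov stabilizing state feedback has a better worst-case bound.

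## I. INTRODUCTION

Learning-based controllers rarely come with a proof of constraint satisfaction. A predictive safety filter [2] supplies one by accepting an input only if it begins a backup plan that respects the constraints and ends in an invariant terminal set. After an unforeseen disturbance such a plan may not exist, and the filter has no input to offer.

Wabersich and Zeilinger [1] address this with an auxiliary slack problem. Their main result, [1, Thm. III.6], states that its value function is a control barrier function (CBF), provided that the constraints are tightened along the horizon, the terminal function is itself a CBF, and the terminal weight is large. This leaves open when the original feasible set can be stabilized in this way, from which states, and how quickly it can be regained.

### A. Contributions

We answer these questions with one predictive barrier function, in the nominal setting of [1].

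1. **Exact safe set and maximal domain (Theorem III.2).** The safe set equals the feasible set of the original filter, and the region of attraction is the largest that any controller can have. The terminal CBF assumption is replaced by local asymptotic controllability of the feasible set, which is necessary and sufficient. The horizon is finite but may depend on the state. Under the hypotheses of [1], horizon $N$ suffices on the whole domain certified there.
2. **Finite recovery time (Theorem III.3).** Let the terminal set be interior to the feasible set and the data be semialgebraic or analytic. For a sufficiently steep inflation, the filter recovers at most $n(N-2)$ steps later than any plan of length $L\ge N$ that reaches the terminal set within a prescribed violation bound.
3. **Optimality (Theorem V.1).** In the worst case, every Lyapunov stabilizing state feedback incurs this delay. For data that are merely $C^\infty$, every such feedback may violate the constraints forever.

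### B. Related work

Approximate [3], robust and multiobjective [4], and distributed [5] versions of [1] retain the tightening and a terminal barrier condition, and they establish asymptotic guarantees. The closest relaxation is due to Huang, Wang, Margellos and Goulart [6], who simplify the slack problem and dispense with a strict decrease. They obtain stability of the implicit safe set and convergence to the maximal control invariant subset of the constraints, which can be larger than the feasible set. Here the decrease is strict and the feasible set itself is attractive.

Several ingredients are borrowed. Free terminal times go back to [7], and contraction over several steps replaces terminal Lyapunov conditions in [8], [10]. Increasing weights appear in [9], maximum-type slack costs in [3], and nonlinear rates inside maximum-type Lyapunov functions in [11]. Kellett and Teel [12] showed that asymptotic controllability implies the existence of a control Lyapunov function. The point of our equivalence is that a finite-horizon slack problem delivers one. With a fixed horizon and no terminal Lyapunov function, the general guarantee is practical stability [13].

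Hanba [14] shows that $N$-step controllability yields a state feedback that converges in $N$ steps, with no requirement of Lyapunov stability. Our bounds give the exact worst-case cost of that requirement for feasible sets. The geometric lemma behind the upper bound is of a familiar type (compare [16]) and is proved for completeness.

### C. Notation and common definitions

Norms are Euclidean, and $|x|_{\mathcal B}$ is the distance from $x$ to a set $\mathcal B$. For a homeomorphism $\rho$, we write $\rho^k$, $k\in\mathbb Z$, for its iterates. A compact set $\mathcal B$ is *Lyapunov stable* for a closed loop if, for every $\epsilon>0$, all trajectories starting close enough to $\mathcal B$ satisfy $|x(k)|_{\mathcal B}<\epsilon$ for all $k$.

## II. PRELIMINARIES

Consider the system

$$x(k+1)=f(x(k),u(k)),\qquad x(k)\in\mathbb R^n,\quad u(k)\in\mathbb U\subset\mathbb R^m,$$

with state constraints $\mathbb X=\{x:c(x)\le0\}$ and terminal set $\mathcal S_f=\{x:h_f(x)\le0\}$. The constraint violation is $e(x)=\|\max(0,c(x))\|$. A *plan* of length $T$ from $x$ is a sequence $\mathbf u\in\mathbb U^T$, with predicted states $x_0=x$ and $x_{i+1}=f(x_i,u_i)$.

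**Assumption 1.** The maps $f$, $c$ and $h_f$ are continuous. The set $\mathbb U$, all sets $\{e\le t\}$, and $\{h_f\le\bar\gamma\}$ for some $\bar\gamma>0$ are compact. The set $\mathcal S_f$ is nonempty, control invariant and contained in $\mathbb X$.

### A. Predictive safety filter

Given a performance controller $u_p$, the filter with horizon $N$ solves

$$\min_{\mathbf u\in\mathbb U^N}\|u_p(x)-u_0\|\quad\text{s.t.}\quad x_0,\dots,x_{N-1}\in\mathbb X,\quad x_N\in\mathcal S_f. \tag{1}$$

Its feasible set $\mathcal S$, denoted $\mathbb X^{\mathrm{PSF}}$ in [1], is the zero set of

$$\ell(x)=\min_{\mathbf u\in\mathbb U^N}\max\{e(x_0),\dots,e(x_{N-1}),h_f(x_N)\}.$$

As the minimum of a continuous function over a fixed compact set, $\ell$ is continuous. Since $\ell\ge e$, the set $\mathcal S$ is compact.

A plan ending in $\mathcal S_f$ can be prolonged inside $\mathcal S_f$. Hence a state belongs to $\mathcal S$ if it can reach $\mathcal S_f$ in *at most* $N$ steps without violation. In particular, all states of a feasible plan lie in $\mathcal S$.

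**Definition II.1.** The set $\mathcal A$ consists of all states from which some input sequence gives $|x_k|_{\mathcal S}\to0$. We call $\mathcal S$ *locally asymptotically controllable* if, for every $\epsilon>0$, each state close enough to $\mathcal S$ admits such a sequence with $|x_k|_{\mathcal S}<\epsilon$ for all $k$.

**Definition II.2** ([1], in the form of [3]). A continuous function $b$ on a compact domain $\mathcal D$ is a *CBF* with nonempty safe set $\{b\le0\}$ if there is a continuous $\Delta b$, positive where $b>0$, such that every $x\in\mathcal D$ has a successor $x^+=f(x,u)\in\mathcal D$, $u\in\mathbb U$, with

$$b(x^+)\le b(x)-\Delta b(x)\ \text{ if } b(x)>0,\qquad b(x^+)\le0\ \text{ otherwise}.$$

Any feedback selecting such successors makes the safe set asymptotically stable in $\mathcal D$ [1, Thm. III.4].

### B. Recovery by constraint tightening

The function $h_{\mathrm{PB}}$ of [1] is the minimum of $\alpha_f\xi_N+\sum_{i<N}\|\xi_i\|$ over plans of length $N$ and nonnegative slacks with

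$$c(x_i)\le\xi_i-\Delta_i\mathbf 1,\qquad h_f(x_N)\le\xi_N,\qquad 0=\Delta_0<\Delta_1<\cdots.$$

The hypotheses of [1, Thm. III.6] imply Assumption 1. They also require that $h_f$ be a CBF on a domain containing $\{h_f\le\gamma_f\}$, where $\gamma_f>0$. The conclusion is that, for large $\alpha_f$, $h_{\mathrm{PB}}$ is a CBF on $\mathcal D_{\mathrm{PB}}=\{h_{\mathrm{PB}}\le\alpha_f\gamma_f\}$. Its safe set is a subset of $\mathcal S$.

**Remark II.3.** Tightening can cause violations that (1) would avoid. Let $N=3$ and let $c$ be scalar. Suppose that $x\in\mathbb X$ has just two plans, both ending in $\mathcal S_f$, with $(c(x_1),c(x_2))$ equal to $(0,0)$ and $(\Delta_2/2,-\Delta_2)$. Their costs are $\Delta_1+\Delta_2$ and $\Delta_1+\Delta_2/2$, so the unsafe plan is selected.

## III. EXACT PREDICTIVE CONTROL BARRIER FUNCTIONS

A *design* consists of the following four objects.

- A level $\gamma>0$ for which $\{h_f\le\gamma\}$ is compact. We put $g=\min\{1,\max\{0,h_f/\gamma\}\}$.
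- An increasing homeomorphism $\phi:[0,\infty)\to[0,1)$, which scales violations.
- An increasing homeomorphism $\rho$ of $[0,1]$ with $\rho(s)<s$ on $(0,1)$, which sets the rate.
- A continuous *floor* $\mu:\mathbb R^n\to[0,\infty)$ that is positive outside $\mathcal S$.

Let $e_T=e$ for $T\le N$ and $e_T=\max\{e,\mu\}$ for $T>N$. The proposed function $h:\mathbb R^n\to[0,1]$ is defined by

$$\begin{aligned}
J_T(x,\mathbf u)&=\max\{\phi(e_T(x_0)),\dots,\phi(e_T(x_{T-1})),\,g(x_T)\},\\
V_T(x)&=\min_{\mathbf u\in\mathbb U^T}J_T(x,\mathbf u),\\
h(x)&=\inf_{T\ge1}\ \rho^{-T}\big(V_T(x)\big).
\end{aligned}\tag{2}$$

Thus $V_T$ is the smallest common slack of a plan of length $T$, and it is inflated once for every step of the plan.

**Algorithm 1** (at the current state $x$).

1. Evaluate (2). If $h(x)=0$, set $T=N$. Otherwise let $T$ be the smallest minimizer.
2. Minimize $\|u_p(x)-u_0\|$ over $\mathbf u\in\mathbb U^T$ subject to $J_T(x,\mathbf u)\le V_T(x)$.
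3. Apply $u_0$.

### A. Floors and terminal condition

The floor prevents long plans from enlarging the safe set. We use two choices. The floor $\mu=\ell$ covers the most general case, at the price of attaching a backup plan to every predicted state. A constant floor $\mu\equiv R>0$ needs only one predicted trajectory. For a constant floor, define

$$\mathcal D_N=\{x:h(x)\le\rho^{-N}(\phi(R))\}\supseteq\{x:V_N(x)\le\phi(R)\}.$$

Every $T>N$ contributes at least $\rho^{-N-1}(\phi(R))$ to (2). Therefore only horizons $T\le N$ are selected on $\mathcal D_N$.

**Definition III.1.** A design is *admissible* if $h\le g$ on $\mathbb R^n$.

Admissibility does not require $h_f$ to decrease in one step, nor $\mathcal S_f$ to be stabilizable.

### B. Theoretical analysis

#### 1) The function $h$ is a control barrier function

**Theorem III.2.** *Let Assumption 1 hold.*

1. *For every admissible design, the infimum in (2) is attained, $h$ is continuous on $\mathbb R^n$, and*
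$$\{h=0\}=\mathcal S,\qquad\{h<1\}=\mathcal A.$$
*For every $\lambda\in(0,1)$, $h$ is a CBF with safe set $\mathcal S$ and domain $\{h\le\lambda\}$. Algorithm 1 coincides with (1) on $\mathcal S$. For arbitrary proposed inputs and $x(0)\in\mathcal A$, it gives*
$$h(x(k+1))\le\rho\big(h(x(k))\big),\tag{3}$$
*so that $\mathcal S$ is asymptotically stable with region of attraction $\mathcal A$.*

2. *The following are equivalent:*
   - *(i) an admissible design exists;*
   - *(ii) $\mathcal S$ is the safe set of some CBF whose domain is a neighborhood of $\mathcal S$;*
   - *(iii) $\mathcal S$ is locally asymptotically controllable.*

3. *Let the hypotheses of [1, Thm. III.6] hold, with any tightening and any $\alpha_f$. After a change of $h_f$ outside $\{h_f\le\gamma_f\}$, there is an admissible design with constant floor such that $\mathcal D_{\mathrm{PB}}\subseteq\mathcal D_N$.*

*Proof.* Paragraphs a)–c) prove the first statement, and d) and e) prove the other two. The scaling functions are constructed in Appendix A.

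*a) Zero set, attainment and continuity.* This paragraph holds for every design. Each $V_T$ is continuous. On $\mathcal S$ we have $V_N=0$, so $h=0$ and $T=N$ is a minimizer. The bound $0\le h\le\rho^{-N}\circ V_N$ gives continuity at points of $\mathcal S$.

Let $x\notin\mathcal S$. Then $V_T(x)>0$ for all $T\le N$, and there is $a\in(0,1)$ with $\phi\circ\mu\ge a$ near $x$. On that neighborhood,

$$\rho^{-T}(V_T)\ge\rho^{-T}(a)\qquad\text{for all }T>N.$$

The right-hand side increases to $1$, because $\rho$ has no fixed point in $(0,1)$. Hence $h(x)>0$. If $h(x)<1$, only finitely many $T$ compete in (2), and if $h(x)=1$, every $T$ is a minimizer.

For $M\ge N$, the continuous function $h_M=\min_{T\le M}\rho^{-T}(V_T)$ satisfies $0\le h_M-h\le1-\rho^{-M}(a)$ near $x$. So $h$ is a uniform limit of continuous functions there. Finally, $h\ge\phi\circ e$ shows that $\{h\le\lambda\}$ is compact for $\lambda<1$.

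*b) Decrease.* Let $T$ and $\mathbf u$ be chosen by Algorithm 1, so that $J_T(x,\mathbf u)=V_T(x)=\rho^T(h(x))$. If $T\ge2$, deleting the first input and using $e_{T-1}\le e_T$ gives

$$V_{T-1}(x_1)\le V_T(x).\tag{4}$$

Therefore $h(x_1)\le\rho^{-(T-1)}(V_T(x))=\rho(h(x))$. If $T=1$, admissibility gives

$$h(x_1)\le g(x_1)\le V_1(x)=\rho(h(x)).$$

This proves (3) and the CBF property with $\Delta h=h-\rho\circ h$. On $\mathcal S$, the constraint $J_N\le0$ is exactly that of (1).

*c) Region of attraction.* By a), $h(x)$ tends to zero if and only if $|x|_{\mathcal S}$ does. Since $\rho^k(s)\downarrow0$ for $s<1$, inequality (3) yields Lyapunov stability and convergence from $\{h<1\}$. In particular, $\{h<1\}\subseteq\mathcal A$.

Conversely, a trajectory with $|x_k|_{\mathcal S}\to0$ has an accumulation point $\bar x\in\mathcal S$. Follow it until it is sufficiently close to $\bar x$, and then apply a feasible plan of $\bar x$. By continuity, the combined plan ends in $\{g<1\}$. As $\phi<1$, its cost is below $1$, and so $h(x_0)<1$.

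*d) Equivalence.* The first statement gives (i)⇒(ii). The stability result quoted after Definition II.2 gives (ii)⇒(iii). Assume (iii), and define

$$\omega(t)=\sup_{x:\,0<h_f(x)\le t}\ \inf\Big\{\max_{i<T}\ell(x_i):\ T\ge1,\ \mathbf u\in\mathbb U^T,\ h_f(x_T)<h_f(x)\Big\},$$

with $\sup\emptyset=0$ and $\inf\emptyset=\infty$. This function is nondecreasing. We claim that $\omega(t)\to0$ as $t\downarrow0$.

Fix $\epsilon>0$. The compact sets $\{h_f\le t\}$, $t\le\bar\gamma$, decrease to $\mathcal S_f\subseteq\mathcal S$, and $\ell<\epsilon$ near $\mathcal S$. For small $t$, condition (iii) therefore gives each $x$ with $0<h_f(x)\le t$ a trajectory that approaches $\mathcal S$ and satisfies $\ell<\epsilon$.

As in c), switch to the feasible plan of an accumulation point $\bar x$. Started from $\bar x$, this plan has $\ell=0$ throughout and ends with $h_f\le0$. If we switch close enough to $\bar x$, the combined plan has $\ell<\epsilon$ throughout and ends with $h_f(x_T)<h_f(x)$. Hence $\omega(t)\le\epsilon$, proving the claim.

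Choose $\gamma\in(0,\bar\gamma]$ with $\omega(\gamma)<\infty$, and let $\mu=\ell$, so that $e_T\le\ell$. Lemma A.1 provides $\phi$ with $\omega(\gamma s)<\phi^{-1}(s)$ on $(0,1)$. Every $x$ with $s=g(x)\in(0,1)$ then has a plan with $\phi(\ell(x_i))<s$ for $i<T$ and $g(x_T)<s$. Thus $V_T(x)<g(x)$, and Lemma A.2 provides an admissible $\rho$.

*e) The setting of [1].* Let $E=\{h_f\le\gamma_f\}$, and replace $h_f$ by $h_f+|\cdot|_E$. This changes nothing on $E$ and makes all sublevel sets compact.

By the CBF property, the open set $\{x:\min_u h_f(f(x,u))<\gamma_f\}$ contains $E$. By compactness, it contains $\{h_f\le\gamma\}$ for some $\gamma>\gamma_f$. With this $\gamma$, every $x$ with $0<g(x)<1$ has a successor with smaller $g$.

The function $\sigma(s)=\max\{e(x):g(x)\le s\}$ is finite and nondecreasing on $(0,1)$. It tends to zero as $s\downarrow0$, since $\mathcal S_f\subseteq\mathbb X$. Taking $\phi$ from Lemma A.1 gives $V_1<g$ on $\{0<g<1\}$.

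A state in $\mathcal D_{\mathrm{PB}}$ has a plan of length $N$ with $e(x_i)\le\alpha_f\gamma_f$ for $i<N$ and $x_N\in E$. Choose $R$ such that

$$\phi(R)\ge\max\{\phi(\alpha_f\gamma_f),\ \gamma_f/\gamma\},$$

and then choose $\rho$ by Lemma A.2. On $\mathcal D_{\mathrm{PB}}$ we have $V_N\le\phi(R)$, so $\mathcal D_{\mathrm{PB}}\subseteq\mathcal D_N$. ∎

#### 2) Recovery in finite time

Inequality (3) still allows the filter to postpone recovery indefinitely, by repeatedly switching to a longer plan with a smaller slack. We show that a steep $\rho$ rules this out. Repeated postponement would generate $n+1$ slack values on widely separated scales, and an $n$-dimensional state cannot do so when the data are sufficiently regular.

**Assumption 2.** The level $\gamma$ satisfies $\{h_f<\gamma\}\subseteq\mathcal S$.

By compactness, such a level exists exactly when $\mathcal S_f\subset\operatorname{int}\mathcal S$. Every design with this level is admissible, because $h=0$ wherever $g<1$.

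We call a set *tame* if it is globally subanalytic, and a map tame if its graph is. Appendix B lists the properties we use.

**Assumption 3.** The set $\mathbb U$ is tame, and so are the restrictions of $f$, $c$, $h_f$, $u_p$ and $\phi$ to every compact box in their domains.

This covers real-analytic and semialgebraic maps, including piecewise affine models and ReLU networks.

We add two rules to Algorithm 1:

- Ties in line 2 are broken by taking the lexicographically smallest $u_0$.
- If $x\notin\mathcal S$ and $V_1(x)<1$, we set $T=1$.

Under Assumption 2, the second rule leads into $\mathcal S$ in one step, so (3) remains valid.

**Theorem III.3.** *Let Assumptions 1–3 hold, let $N\ge2$ and $\mu\equiv R>0$, and use Algorithm 1 with the two rules above. There is an integer $p\ge1$, independent of $\rho$ and $R$, with the following properties.*

1. *Suppose that $\rho(s)\le\min\{s,1/2\}^p$ on $[0,\phi(R)]$, as holds for $\rho(s)=s^q$ with $q$ large enough. If a plan of length $L\ge N$ steers $x(0)$ into $\mathcal S_f$ with $e(x_i)\le R$ for all $i$, then*
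$$x(k)\in\mathcal S\qquad\text{for all }k\ge L+n(N-2).$$
2. *If $\rho(s)=\exp(1-1/s)$, with $\rho(0)=0$, then every trajectory starting in $\mathcal A$ enters $\mathcal S$ in finite time.*

*Proof.* Write $d=N-2$.

*a) Choice of $p$.* For $3\le T\le N$, let $\kappa_T(x)$ be the input returned by line 2 with horizon $T$. Neither $V_T$ nor $\kappa_T$ depends on $\rho$ or $R$.

Let $Z=\{\phi\circ e\le1/2\}$, a compact set. For a word $\tau=(T_0,\dots,T_{nd})$ with letters in $\{3,\dots,N\}$ and for $z_0\in Z$, put $z_{i+1}=f(z_i,\kappa_{T_i}(z_i))$ and

$$\Psi_\tau(z_0)=\big(V_{T_{jd}}(z_{jd})\big)_{j=0}^{n}\in\mathbb R^{n+1}.$$

All states involved, including predicted ones, are reachable from $Z$ in at most $(n+1)N$ steps. They therefore lie in a fixed box. By Assumption 3 and property (T1), $\Psi_\tau$ is tame. By (T3), its image has empty interior.

There are finitely many words, so Lemma B.1 gives one $p$ for which all these images are disjoint from

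$$C_p^{n+1}=\{y:\ 0<y_1\le2^{-p},\ \ 0<y_{j+1}\le y_j^{\,p}\ \text{ for }1\le j\le n\}.$$

For $N=2$ there are no words, and we take $p=1$.

*b) Recovery from a sublevel set.* Let $0<r\le\phi(R)$, and suppose that $\rho(s)\le\min\{s,1/2\}^p$ on $[0,r]$. We claim that

$$h(x(0))\le\rho^{-N}(r)\quad\Longrightarrow\quad x(K)\in\mathcal S,\qquad K=N+nd=(n+1)d+2.\tag{5}$$

Suppose that $x(K)\notin\mathcal S$. By invariance of $\mathcal S$, no earlier state lies in $\mathcal S$. The trajectory stays in $\mathcal D_N$, so the selected horizons satisfy $T(k)\le N$.

If $T(k)=1$, then $g(x(k+1))<1$, and so $x(k+1)\in\mathcal S$. If $T(k)=2$, then $V_1(x(k+1))<1$ by (4), and the second rule gives $x(k+2)\in\mathcal S$. Consequently,

$$3\le T(k)\le N\qquad\text{for }0\le k\le(n+1)d.$$

For $N=2$ this is already a contradiction. For $N\ge3$ it shows that these horizons are minimizers in (2). For $j=0,\dots,n+1$, set

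$$\eta_j=h(x(jd))>0,\qquad y_j=V_{T(jd)}(x(jd))=\rho^{T(jd)}(\eta_j).$$

Then $\rho^N(\eta_j)\le y_j\le\rho^3(\eta_j)$. Inequality (3) gives $\eta_{j+1}\le\rho^d(\eta_j)$, and hence

$$y_{j+1}\le\rho^{3+d}(\eta_j)=\rho\big(\rho^N(\eta_j)\big)\le\rho(y_j).$$

For $j=0$, the middle term is at most $\rho(r)$, so $y_1\le\min\{r,2^{-p}\}$. Inductively, $y_j\le r$ and $y_{j+1}\le y_j^{\,p}$ for $1\le j\le n$. Thus $(y_1,\dots,y_{n+1})\in C_p^{n+1}$.

On the other hand, $\phi(e(x(d)))\le y_1\le1/2$, so $x(d)\in Z$. Moreover, $(y_1,\dots,y_{n+1})=\Psi_\tau(x(d))$ for the word $\tau=(T(d),T(d+1),\dots,T((n+1)d))$. This contradicts a) and proves (5).

*c) The two statements.* In the first statement, $V_L(x(0))\le\phi(R)$, so $h(x(0))\le\rho^{-L}(\phi(R))$. By (3), $h(x(L-N))\le\rho^{-N}(\phi(R))$. Now apply (5) from time $L-N$ with $r=\phi(R)$.

In the second statement, $\rho$ vanishes faster than every power at zero, so the condition in b) holds for some $r>0$. Since $h(x(k))\to0$, implication (5) eventually applies. ∎

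**Remark III.4.** The exponent $p$ depends on the data, including $u_p$, and the proof does not compute it. The rate in the second statement needs no such knowledge. If the performance controller is time-varying or not tame, Theorem III.3 applies after replacing it by a fixed tame map, such as zero, outside $\mathcal S$.

## IV. PREDICTIVE BARRIER FUNCTION DESIGN

Two common terminal sets satisfy $\mathcal S_f\subset\operatorname{int}\mathcal S$.

- *Contractive sets.* Let $\mathcal S_f\subset\operatorname{int}\mathbb X$, and let every $x\in\mathcal S_f$ have an input with $h_f(f(x,u))<0$. The same input works for nearby states.
- *Terminal equality constraints.* Let $\mathcal S_f=\{0\}$ and $f(0,0)=0$, with the origin interior to $\mathbb X$ and $\mathbb U$. If $f$ is $C^1$ with controllable linearization and $N\ge n$, the implicit function theorem gives feasible plans near the origin.

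In either case the design has three steps.

*Step 1.* Choose $\gamma$ as in Assumption 2. A small value does not reduce the region of attraction $\mathcal A$.

*Step 2.* Take $\phi(t)=t/(1+t)$, and let $R$ be the largest violation for which the time bound is wanted.

*Step 3.* Any $\rho$ gives asymptotic stability. Under Assumption 3, Theorem III.3 supplies rates for finite-time recovery.

Without Assumption 2, admissibility follows if $\phi(e(x))\le\rho(g(x))$ and $\min_u g(f(x,u))\le\rho(g(x))$ on $\{0<g<1\}$, since then $V_1\le\rho\circ g$ there. In the full generality of Theorem III.2, the design is an existence result.

On $\mathcal D_N$, evaluating $h$ takes $N$ independent problems of horizon at most $N$, compared with one problem in [1]. Elsewhere in $\mathcal A\setminus\mathcal S$, the search can stop at the first $T>N$ for which $\rho^{-T}(\phi(\mu(x)))$ exceeds the best value found. As in [1], the guarantees assume global minimizers. Steep rates can make the problem poorly conditioned.

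## V. EXAMPLES

### A. A terminal set without a barrier function

Let $f(x,u)=2x(1-x)(1-u)+u$, $\mathbb U=[0,1]$, $c(x)=x^2-4$, $h_f(x)=|x|$ and $N=2$.

For $0<x\le1/4$, every input gives $f(x,u)\ge3x/2$. Hence no CBF on a neighborhood of the origin has safe set $\mathcal S_f=\{0\}$, and [1, Thm. III.6] does not apply.

The plan $(1,0)$ steers every state to the origin through $x_1=1$. Thus $\mathcal S=\mathbb X$, $\mathcal A=\mathbb R$, and Assumption 2 holds with $\gamma=1$.

### B. Unbounded horizons can be necessary

Let $f(x,u)=x/2$ and $c(x)=x^2-1$. Let $h_f\ge0$ be continuous and proper, vanish only at zero, and be constant on each interval $[4^{-j^2-j},4^{-j^2}]$, $j\ge1$. Then $\mathcal S=\{0\}$ is asymptotically stable.

Any function of the values of $e$, $h_f$ and $\ell$ along a bounded horizon agrees at $x=4^{-j^2}$ and at its successor once $j$ is large. It therefore cannot be a CBF for $\mathcal S$ on a neighborhood. So the second statement of Theorem III.2 would be false with a bounded horizon.

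### C. The recovery time is optimal

A controller that stores a plan and replays it needs only $L$ steps. Filters based on a CBF of the state are state feedbacks, and for these the additional delay cannot be avoided.

**Theorem V.1.** *There are systems with $\mathbb U=\{0,1\}$ that satisfy Assumptions 1 and 2, have a terminal CBF, and possess the following properties. Here $\kappa:\mathbb R^n\to\mathbb U$ is any feedback, possibly discontinuous, under which $\mathcal S$ is Lyapunov stable.*

1. *For all $n\ge1$ and $L\ge N\ge3$, there is a semialgebraic system in which, for every such $\kappa$, some $x(0)$ can be steered into $\mathcal S_f$ in $L$ steps with $e\le1$, but*
$$x(k)\notin\mathbb X\qquad\text{for }0\le k<L+n(N-2).$$
2. *For $n=1$ and $N=3$, there is a $C^\infty$ system in which, for every such $\kappa$, some $x(0)$ can be steered into $\mathcal S_f$ in two steps, but $x(k)\notin\mathbb X$ for all $k$.*

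*Proof.* In both systems, $h_f(x)=\|x\|^2-1$ and $\gamma=3$. On the ball $B=\{\|x\|\le2\}$ we set $f=0$ and $c=-1$. Then $h_f$ is a CBF on $B$, and $B\subseteq\mathcal S$.

We use the following observation:

$$y\in\mathcal S,\quad f(y,0)\notin\mathbb X\quad\Longrightarrow\quad\kappa=1\text{ near }y.\tag{6}$$

Indeed, the input $0$ sends all states near $y$ a fixed distance away from $\mathcal S$. Lyapunov stability forbids this sufficiently close to $y$.

*a) Semialgebraic system.* Place translates of $[0,1]^n$, labeled by $j\in\{0,\dots,n\}$ and $t\in\{1,\dots,L\}$, at distance at least $1$ from each other and from $B$. Write their points as $(j,t,w)$ with $w\in[0,1]^n$, and use the convention $w_0=1$. Define

$$f((j,t,w),u)=\begin{cases}0,&t=1,\\(j+1,N-1,w),&t=2,\ u=1,\ j<n,\\(j,t-1,w),&\text{otherwise,}\end{cases}\qquad c(j,t,w)=\begin{cases}w_j,&t=1,\\w_n,&t\ge2.\end{cases}$$

On each piece $Q$, including $B$, these are affine formulas. Extend them to $\mathbb R^n$ by multiplying each by $\max\{0,1-|x|_Q\}$ and summing. Then add to $c$ the distance to the union of the pieces. The resulting data are semialgebraic and satisfy Assumption 1.

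Suppose that $j<n$, $w_j>0$ and $w_{j+1}=\dots=w_n=0$. From $(j,2,w)$, the plan $(1,0,\dots,0)$ reaches the origin in $N$ steps without violation, so $(j,2,w)\in\mathcal S$. The input $0$ leads to $(j,1,w)\notin\mathbb X$. By (6), $\kappa=1$ near $(j,2,w)$.

Start with $w^{(0)}=0$ and a relatively open neighborhood $O_0$ of it in $[0,1]^n$ on which $\kappa(0,2,\cdot)=1$. For $j=1,\dots,n$, obtain $w^{(j)}\in O_{j-1}$ by making the $j$th entry of $w^{(j-1)}$ slightly positive. If $j<n$, choose a relatively open neighborhood $O_j\subseteq O_{j-1}$ of $w^{(j)}$ on which $\kappa(j,2,\cdot)=1$. The final vector $w=w^{(n)}$ has positive entries and lies in every $O_j$.

From $x(0)=(0,L,w)$, the zero input reaches the origin in $L$ steps with $e\le1$. The closed loop instead takes $L-2$ steps to reach $(0,2,w)$. It then takes $N-2$ steps for each of the $n$ passages from $(j,2,w)$ to $(j+1,2,w)$, and two more steps to reach the origin. At all earlier times, $c=w_n>0$.

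*b) Smooth system.* Let $G(w)=\exp(-1/w)\sin^2(\pi/w)$ for $w>0$, and $G(w)=0$ otherwise. Use two translates of $[0,1]$, with points $(1,w)$ and $(2,w)$, and define

$$\begin{aligned}&f((1,w),u)=0,&&f((2,w),0)=(1,w),&&f((2,w),1)=(2,G(w)),\\&c(1,w)=w,&&c(2,w)=G(w).\end{aligned}$$

Extend the data as before, using smooth cutoffs, and add to $c$ a smooth, nonnegative, proper function that vanishes on all pieces.

For each integer $i\ge2$, the plan $(1,0,0)$ shows that $(2,1/i)\in\mathcal S$, whereas $(1,1/i)\notin\mathbb X$. By (6), $\kappa(2,\cdot)=1$ on a nondegenerate compact interval $I_i\subset(0,2/i]$ containing $1/i$.

The image $G(I_i)$ has the form $[0,\epsilon_i]$ with $\epsilon_i>0$, so it contains $I_{i'}$ for all large $i'$. Choose indices with $G(I_{i_k})\supseteq I_{i_{k+1}}$. The sets

$$\{w\in I_{i_0}:G^k(w)\in I_{i_k}\text{ for all }k\le M\},\qquad M\in\mathbb N,$$

are nonempty, compact and nested, so they share a point $w$. The closed loop from $(2,w)$ is $x(k)=(2,G^k(w))$, and $c(x(k))=G^{k+1}(w)>0$ for all $k$. The plan $(0,0)$ would reach the origin in two steps. ∎

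## VI. CONCLUSION

Inflating the slack with the length of the plan yields a predictive CBF for the exact feasible set whenever that set is locally asymptotically controllable, with the largest possible region of attraction. For tame data and a terminal set interior to the feasible set, a steep inflation limits the recovery delay to $n(N-2)$ steps. This is optimal in the worst case among Lyapunov stabilizing state feedbacks. Computable values of the exponent $p$ and time bounds under persistent disturbances remain open.

## REFERENCES

[1] K. P. Wabersich and M. N. Zeilinger, "Predictive control barrier functions: Enhanced safety mechanisms for learning-based control," *IEEE Trans. Autom. Control*, vol. 68, 2023. arXiv:2105.10241.

[2] K. P. Wabersich and M. N. Zeilinger, "A predictive safety filter for learning-based control of constrained nonlinear dynamical systems," *Automatica*, vol. 129, 2021.

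[3] A. Didier and M. N. Zeilinger, "Approximate predictive control barrier function for discrete-time systems," arXiv:2411.11610.

[4] A. Didier and M. N. Zeilinger, "A multiobjective approach to robust predictive control barrier functions for discrete-time systems," arXiv:2503.19485.

[5] J. Ohnemus, A. Didier, A. Aboudonia, A. Carron, and M. N. Zeilinger, "Distributed predictive control barrier functions: Towards scalable safety certification in modular multi-agent systems," arXiv:2603.29560.

[6] J. Huang, H. Wang, K. Margellos, and P. Goulart, "Predictive control barrier functions: Bridging model predictive control and control barrier functions," 2025.

[7] H. Michalska and D. Q. Mayne, "Robust receding horizon control of constrained nonlinear systems," *IEEE Trans. Autom. Control*, vol. 38, 1993.

[8] M. Alamir, "Contraction-based nonlinear model predictive control formulation without stability-related terminal constraints," *Automatica*, vol. 75, 2017.

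[9] M. Alamir, "Stability proof for nonlinear MPC design using monotonically increasing weighting profiles without terminal constraints," arXiv:1703.02761.

[10] N. Noroozi, R. Geiselhart, L. Grüne, and F. R. Wirth, "Control of discrete-time nonlinear systems via finite-step control Lyapunov functions," arXiv:1908.09660.

[11] L. Grüne, "Input-to-state dynamical stability and its Lyapunov function characterization," *IEEE Trans. Autom. Control*, vol. 47, 2002.

[12] C. M. Kellett and A. R. Teel, "Discrete-time asymptotic controllability implies smooth control-Lyapunov function," *Syst. Control Lett.*, vol. 52, 2004.

[13] G. Grimm, M. J. Messina, S. E. Tuna, and A. R. Teel, "Model predictive control: For want of a local control Lyapunov function, all is not lost," *IEEE Trans. Autom. Control*, vol. 50, 2005.

[14] S. Hanba, "Controllability to the origin implies state-feedback stabilizability for discrete-time nonlinear systems," *Automatica*, vol. 76, 2017.

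[15] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, vol. 84, 1996.

[16] D. Alessandrini, "Logarithmic limit sets of real semi-algebraic sets," *Adv. Geom.*, vol. 13, 2013.

## APPENDIX

### A. Technical lemmas for the proof of Theorem III.2

Let $s_j=1/(1+2^{-j})$ for $j\in\mathbb Z$. The intervals $[s_j,s_{j+1}]$ cover $(0,1)$.

**Lemma A.1.** *Let $\sigma:(0,1)\to[0,\infty)$ be nondecreasing, with $\sigma(s)\to0$ as $s\downarrow0$. There is an increasing homeomorphism $\phi:[0,\infty)\to[0,1)$ with $\sigma<\phi^{-1}$ on $(0,1)$.*

*Proof.* Set $\phi^{-1}(0)=0$ and $\phi^{-1}(s_j)=\sigma(s_{j+1})+2^j$, and interpolate affinely. The nodal values increase strictly, with limits $0$ and $\infty$. On $[s_j,s_{j+1}]$ we have $\phi^{-1}>\sigma(s_{j+1})\ge\sigma$. ∎

**Lemma A.2.** *Let Assumption 1 hold, and fix $\gamma$, $\phi$ and $\mu$. If $\inf_TV_T(x)<g(x)$ whenever $0<g(x)<1$, then some $\rho$ makes the design admissible.*

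*Proof.* The set $K_j=\{s_j\le g\le s_{j+1}\}$ is compact, and the open sets $\{V_T<g-\delta\}$, $T\ge1$, $\delta>0$, cover it. Hence there are an integer $M_j\ge1$ and $\delta_j\in(0,s_j-s_{j-1})$ with

$$\min_{T\le M_j}V_T\le g-\delta_j\qquad\text{on }K_j.$$

Put $\rho(s_j)=s_j-\min_{|l-j|\le1}\delta_l/M_l$, interpolate affinely, and let $\rho$ fix $0$ and $1$. Since $s_{j-1}<\rho(s_j)<s_j$, this is an increasing homeomorphism with $\rho(s)<s$ on $(0,1)$. Moreover, $s-\rho(s)\le\delta_j/M_j$ on $[s_{j-1},s_{j+1}]$.

For $s\in[s_j,s_{j+1}]$ and $T\le M_j$, induction on $T$ gives

$$\rho^T(s)\ge s-T\delta_j/M_j\ge s-\delta_j>s_{j-1}.$$

Every $x\in K_j$ therefore has a horizon $T$ with $V_T(x)\le\rho^T(g(x))$, which means $h(x)\le g(x)$. If $g(x)=0$, then $x\in\mathcal S$ and $h(x)=0$. If $g(x)=1$, the inequality is trivial. ∎

### B. Tame sets for the proof of Theorem III.3

The globally subanalytic sets form a polynomially bounded o-minimal structure. We use the following standard facts [15].

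- **(T1)** Semialgebraic sets and graphs of analytic maps restricted to compact boxes are tame. Tameness is preserved by finite Boolean operations, products and projections. It is therefore preserved by first-order definitions, including compositions, suprema and lexicographic minimizers.
- **(T2)** A tame subset of $\mathbb R$ is a finite union of points and intervals.
- **(T3)** The discontinuities of a tame function on $\mathbb R^k$ form a tame set with empty interior. The image of a tame subset of $\mathbb R^n$ under a tame map into $\mathbb R^{n+1}$ has empty interior.
- **(T4)** A tame function $v:(0,t_0)\to(0,\infty)$ satisfies $v(t)>t^q$ for some integer $q\ge1$ and all small $t$.

For integers $k,p\ge1$, define the cusp

$$C_p^k=\{y\in\mathbb R^k:\ 0<y_1\le2^{-p},\ \ 0<y_{j+1}\le y_j^{\,p}\ \text{ for }j<k\}.$$

Cusps have nonempty interior and shrink as $p$ grows.

**Lemma B.1.** *For every tame $Y\subseteq\mathbb R^k$ there is $p$ such that $C_p^k\subseteq Y$ or $C_p^k\cap Y=\emptyset$. If $Y$ has empty interior, the second alternative holds.*

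*Proof.* The last sentence follows from the first, which we prove by induction on $k$. The case $k=1$ is (T2).

Let $Y\subseteq\mathbb R^{k+1}$ be tame, and define the tame function

$$w_Y(y)=\sup\big(\{0\}\cup\{t\in(0,1]:\{y\}\times(0,t)\subseteq Y\}\big),\qquad y\in\mathbb R^k.$$

By (T2), at each $y$ either $w_Y$ or the corresponding function for the complement of $Y$ is positive. Apply the induction hypothesis to $\{w_Y>0\}$. After replacing $Y$ by its complement if necessary, $w_Y>0$ on some $C_p^k$. By (T3) and the induction hypothesis, we may enlarge $p$ so that $w_Y$ is also continuous on $C_p^k$.

For small $t>0$, the set $\{y\in C_p^k:y_k\ge t\}$ is nonempty. It is compact, because all coordinates of its points are at least $t$. The minimum $v(t)$ of $w_Y$ on this set is therefore positive, and $v$ is tame. By (T4), $v(t)>t^q$ on some interval $(0,t_1]$.

Choose $p'\ge\max\{p,q\}$ with $2^{-p'}\le t_1$. Every $(y,z)\in C_{p'}^{k+1}$ satisfies $y\in C_p^k$ and $y_k\le t_1$, and hence

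$$0<z\le y_k^{\,p'}\le y_k^{\,q}<v(y_k)\le w_Y(y).$$

Thus $(y,z)\in Y$, which completes the induction. ∎
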